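# A Short Convergence Proof for the Proximal Bundle Method with Approximate Subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hintermüller's proximal bundle method minimizes a convex function $f:\mathbb R^n\to\mathbb R$ from exact function values and $\varepsilon$-subgradients, where $\varepsilon\ge0$ is unknown. His main theorem states that, with zero stopping tolerance, the iterates satisfy $\lim_k f(x^k)\le\inf f+\varepsilon$. We write out the step-size rules of the method from his description and give a short proof of this theorem. If it failed, every serious step would lower $f$ by a fixed amount, and every late null step would raise the optimal value of the subproblem by a fixed amount. As in the original, neither bounded iterates nor a finite infimum is assumed.

**Keywords:** approximate subgradient, convex programming, convergence analysis, proximal bundle method

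## 1. Introduction

Consider the problem

$$\text{minimize}\quad f(x)\quad\text{over}\quad x\in\mathbb R^n, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is convex, and let $\bar f:=\inf f\ge-\infty$. At any point $y$, a black box returns $f(y)$ and an arbitrary element $g_\varepsilon(y)$ of

$$\partial_\varepsilon f(y)=\{g\mid f(y)+g^T(x-y)\le f(x)+\varepsilon\ \text{ for all }x\}.$$

The number $\varepsilon\ge0$ is fixed but unknown. Building on [10], Hintermüller [4] designed a proximal bundle method for this setting. He proved [4, Theorem 2] that every infinite sequence of iterates generated with zero stopping tolerance satisfies

$$\lim_{k\to\infty}f(x^k)\le\bar f+\varepsilon. \tag{2}$$

The difficulty lies in the proximal parameter $t$. The method imposes no positive lower bound on it, may enlarge its upper bound $T$ indefinitely, and may increase $t$ during null steps.

The proof in [4] looks for a subsequence along which the optimality conditions hold in the limit. It finds one separately in four regimes: infinitely many serious steps with $t$ bounded away from zero, $T\to\infty$, $\liminf t=0$, and finitely many serious steps. Two more lemmas bound the iterates and seven auxiliary sequences. The later analyses [7, 9], which allow more general black boxes and use other rules for $t$, also rest on such asymptotic optimality conditions. The efficiency estimates in [2, 3, 6, 8] instead turn a gap in function value into definite progress at each step. They concern exact subgradients and do not cover the step-size rules of [4].

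We carry the second approach over to the method of [4]. Assuming that (2) fails, we fix one point $z$ that witnesses the failure and evaluate every aggregate cut at $z$. This keeps $t$ away from zero, and it confines the trials spoiled by subgradient errors to bounded values of $t$. Of the four regimes only the last then needs an argument, and one inequality settles it. No subsequence is extracted and no bound on $T$ is needed.

The tools are known. Identity (8) below is the usual three-point identity; see [1, 8]. The bound on the iterates is a shortened form of [4, Lemma 10], and the use of the null-step test for small $t$ comes from [10] and [4, Lemma 8]. A quantified gain at null steps goes back to [5]; see also [3, Lemma 2]. Our contribution is the way these tools are combined, together with a lower bound on $t$ that does not involve $T$. No result of the cited papers is assumed.

Sections 2, 3 and 4.1 describe the subproblem, the inner iteration and the algorithm. Section 4.2 contains the proof of (2). Section 4.3, which that proof does not need, treats runs with finitely many iterates.

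## 2. Cutting plane model and quadratic subproblem

A call of the black box at $y$ yields the *cut*

$$\ell_y(x):=f(y)+g_\varepsilon(y)^T(x-y)\le f(x)+\varepsilon.$$

Every nonzero $g\in\partial_\varepsilon f(y)$ satisfies $\|g\|\le f(y+g/\|g\|)-f(y)+\varepsilon$. Since $f$ is continuous, it follows that

$$\partial_\varepsilon f\ \text{ is bounded on bounded sets.} \tag{3}$$

At iteration $k$ the method holds an iterate $x^k$ with value $f^k:=f(x^k)$ and a finite bundle $B^k$ of affine functions. The *model* is $m^k:=\max_{\ell\in B^k}\ell$. A *trial* with parameter $t>0$ computes

$$y:=\operatorname*{argmin}_x\Big\{m^k(x)+\frac1{2t}\|x-x^k\|^2\Big\} \tag{4}$$

and, with $d:=y-x^k$, the quantities

$$v:=m^k(y)-f^k,\qquad w:=-v-\frac{\|d\|^2}{2t},\qquad \zeta:=-\frac dt,\qquad \sigma:=-v-\frac{\|d\|^2}{t}. \tag{5}$$

These agree with the quantities of the same names in [4]. The optimal value in (4) is $f^k-w$, and

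$$-v=\sigma+t\|\zeta\|^2=w+\frac t2\|\zeta\|^2. \tag{6}$$

The *aggregate cut* of the trial is $a(x):=m^k(y)+\zeta^T(x-y)$.

**Lemma 1.** *We have $a\le m^k$ and, for all $x\in\mathbb R^n$,*

$$a(x)=f^k-\sigma+\zeta^T(x-x^k), \tag{7}$$

$$a(x)+\frac1{2t}\|x-x^k\|^2=f^k-w+\frac1{2t}\|x-y\|^2. \tag{8}$$

**Proof:** The optimality condition for (4) is $\zeta\in\partial m^k(y)$, which says that $a\le m^k$. The two sides of (7) have the same value and gradient at $y$, and the same constant Hessian. So do the two sides of (8). □

## 3. Inner iteration

The inner iteration runs trials until it accepts one, either as a *serious step* or as a *null step*. The data of the accepted trial are denoted by $t^k,v^k,w^k,\zeta^k,\sigma^k,a^k$ and $y^{k+1}$. With $0<\nu_1<\nu_2<1$ and $0<\nu_3<1$, the tests are

- SS(1): $f(y)-f^k\le\nu_1v$;
- SS(2): $g_\varepsilon(y)^Td\ge\nu_2v$ or $t\ge T-t_\varepsilon$;
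- NS(2): (a) $f^k-\ell_y(x^k)\le\nu_3|\sigma^{k-1}|$ or (b) $|f(y)-f^k|\le\max\{\|\zeta^{k-1}\|,\sigma^{k-1}\}$.

The upper bound $T$, initially $T^1$, is passed from one iteration to the next and can be enlarged by a factor $\xi>1$. The threshold $t_\varepsilon$ is a positive constant, or a fixed fraction of the value of $T$ at the start of the iteration. A flag, written $\hat k\neq0$ in [4], records whether a trial with $w\le0$ has occurred since the last serious step. As in the convergence analysis of [4], the stopping tolerance is zero.

Start with $t:=t^{k-1}$ and $u:=T$, and repeat the following. Run the trial at $t$. If $\zeta=0$ and $\sigma\le0$, stop the algorithm. Otherwise take one of three branches.

- **Right branch** ($w\le0$). Set the flag. If $t>u-t_\varepsilon$, put $T:=\xi T$ and $u:=T$. In either case put $t:=(t+u)/2$.
- **Left branch** ($w>0$ and SS(1) holds). If SS(2) holds, accept the trial as a serious step. Otherwise put $t:=(t+u)/2$.
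- **Middle branch** ($w>0$ and SS(1) fails). If this inner iteration has visited the left branch, accept the last such trial as a serious step. Otherwise, if the flag is set or NS(2) holds, accept the current trial as a null step. In the remaining case put $u:=t$ and then $t:=t/2$.

Every accepted trial has $w^k>0$, hence $v^k<0$, and it is a serious step exactly when it satisfies SS(1). Beyond this, the proof of (2) uses only the following three properties of the rules.

**Lemma 2.**

*(a) A value of $t$ below all earlier ones arises only by halving, after a trial that violates* NS(2)(b).

*(b) If iteration $k$ ends with a null step and has no trial with $w\le0$, then $t^k\le t^{k-1}$.*

*(c) If there are finitely many serious steps and infinitely many trials with $w\le0$, then the trial values $t$ tend to infinity.*

**Proof:** We always have $t\le u\le T$. So $t$ decreases only in the middle branch, by a return to an earlier value or by halving. This gives (a). In (b), a visit to the left branch would have excluded a null step, so only the middle branch was visited. In (c), the flag eventually stays set and no more serious steps occur, so $t$ no longer decreases. Each visit to the right branch raises $t$ by at least $\frac12\min\{t_\varepsilon,(\xi-1)T^1\}$, which is bounded away from zero. □

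*Remark 1.* In [4] the inner iteration is displayed as a flow chart. The drawing was not available to us, and the rules above are written out from the text of [4, Section 4] and the proofs in that paper. In particular, the middle branch checks for an earlier increase of $t$ before it tests NS(2), as in the proofs of [4, Theorem 1 and Lemma 9]. Lemma 2 remains valid if $T$ is enlarged by any amounts bounded away from zero. It also remains valid if the middle branch takes a null step when both other branches have been visited in the current inner iteration.

## 4. Algorithm and convergence analysis

### 4.1. The algorithm

**Algorithm 1** ([4]). *Choose $x^1\in\mathbb R^n$, $0<t^0<T^1$ and an integer $J_{\max}\ge3$. Put $B^1:=\{\ell_{x^1}\}$, $\zeta^0:=g_\varepsilon(x^1)$, $\sigma^0:=0$, and clear the flag. For $k=1,2,\dots$:*

1. *Run the inner iteration.*
2. *After a serious step, put $x^{k+1}:=y^{k+1}$ and clear the flag. After a null step, put $x^{k+1}:=x^k$.*
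3. *If $|B^k|<J_{\max}$, keep all of $B^k$. Otherwise keep at most $J_{\max}-2$ of its members, including one with $\ell(x^k)\ge f^k$, and add $a^k$. In both cases add $\ell_{y^{k+1}}$ to obtain $B^{k+1}$.*

In [4] a cut is stored as its slope and its linearization error $f^k-\ell(x^k)$. The update formulas there express the same affine function relative to the new iterate.

The sequence $(f^k)$ is nonincreasing. Since $a^k\le m^k$, induction on $k$ gives

$$m^k\le f+\varepsilon,\qquad m^k(x^k)\ge f^k,\qquad m^{k+1}\ge\max\{a^k,\ell_{y^{k+1}}\}. \tag{9}$$

The middle inequality is supplied by the new cut after a serious step, and by a retained cut after a null step.

### 4.2. Convergence analysis

If (2) fails, there are $z\in\mathbb R^n$ and $\gamma>0$ such that

$$f(z)+\varepsilon+\gamma\le f^k\quad\text{for all iterates }x^k. \tag{10}$$

Every trial of iteration $k$ then has $a(z)\le m^k(z)\le f^k-\gamma$. Putting $x=z$ in (7) and (8), we obtain

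$$\gamma\le\sigma+\|\zeta\|\,\|x^k-z\|, \tag{11}$$

$$\|y-z\|^2\le\|x^k-z\|^2+2t(w-\gamma). \tag{12}$$

**Lemma 3.** *Suppose that (10) holds. Then there are $R,\tau,\delta>0$ such that $\|x^k-z\|\le R$ for all iterates, $t\ge\tau$ for all trials, and $v^k\le-\delta$ for all accepted trials.*

**Proof:** At a serious step, $\nu_1w^k\le-\nu_1v^k\le f^k-f^{k+1}$. As $(f^k)$ is bounded below, only finitely many serious steps have $w^k>\gamma$. By (12), no other step increases the distance from the iterate to $z$. This gives $R$.

By (11), every trial now satisfies

$$\max\{\|\zeta\|,\sigma\}\ge\eta:=\frac{\gamma}{1+R}. \tag{13}$$

This includes $(\zeta^0,\sigma^0)$, which is the pair produced by the very first trial.

By (9), some $\ell\in B^k$ has $\ell(x^k)\ge f^k$ and $\ell\le f+\varepsilon$. Its slope lies in $\partial_\varepsilon f(x^k)$, so by (3) its norm is at most a constant $L$ independent of $k$. Thus every trial has $v\ge\ell(y)-f^k\ge-L\|d\|$. Also $\sigma=f^k-a(x^k)\ge-\varepsilon$. Therefore

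$$\|d\|^2=t(-v-\sigma)\le t(L\|d\|+\varepsilon),\qquad\text{and so}\qquad\|d\|\le tL+\sqrt{t\varepsilon}.$$

Since $f$ is uniformly continuous on bounded sets, there is $\theta>0$ such that every trial with $t\le\theta$ has $|f(y)-f^k|\le\eta$. By (13), such a trial satisfies NS(2)(b). Lemma 2(a) now gives $t\ge\tau:=\min\{t^0,\theta/2\}$ for all trials.

Finally, (6), (13) and $w^k>0$ give

$$-v^k\ge\max\Big\{\sigma^k,\frac\tau2\|\zeta^k\|^2\Big\}\ge\min\Big\{\eta,\frac{\tau\eta^2}2\Big\}=:\delta.\qquad\square$$

**Theorem 1** ([4, Theorem 2]). *Let $f:\mathbb R^n\to\mathbb R$ be convex, let $\varepsilon\ge0$, and let $(x^k)$ be an infinite sequence generated by Algorithm 1. Then $\lim_kf^k\le\bar f+\varepsilon$, and every cluster point $x^*$ of $(x^k)$ satisfies $f(x^*)\le\bar f+\varepsilon$.*

**Proof:** The second assertion follows from the first by continuity. Suppose that the first is false, so that (10) holds and Lemma 3 applies.

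Each serious step lowers $f$ by at least $\nu_1\delta$, so there are finitely many serious steps. By (12), a trial with $w\le0$ has $t\le R^2/(2\gamma)$, so by Lemma 2(c) there are finitely many such trials. By Lemma 2(b), there is then an index $p$ such that every step $k\ge p$ is null and $t^{k+1}\le t^k$.

Let $k\ge p$, and put $r_k:=\|y^{k+2}-y^{k+1}\|$ and $K_k:=\|g_\varepsilon(y^{k+1})-\zeta^k\|$. Using $x^{k+1}=x^k$, $t^{k+1}\le t^k$ and then (8), we get

$$
\begin{aligned}
f^k-w^{k+1}&\ge m^{k+1}(y^{k+2})+\frac1{2t^k}\|y^{k+2}-x^k\|^2\\
&=f^k-w^k+\frac{r_k^2}{2t^k}+(m^{k+1}-a^k)(y^{k+2}).
\end{aligned}
$$

By (9), $m^{k+1}-a^k\ge\max\{0,\ell_{y^{k+1}}-a^k\}$. The affine function $\ell_{y^{k+1}}-a^k$ has a slope of norm $K_k$. Since SS(1) fails, its value at $y^{k+1}$ is

$$f(y^{k+1})-f^k-v^k>(1-\nu_1)\delta=:c.$$

Hence

$$w^k-w^{k+1}\ge\frac{r_k^2}{2t^p}+\max\{0,\;c-K_kr_k\}. \tag{14}$$

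In particular $w^k\le w^p$, and (12) gives $\|y^{k+1}-z\|^2\le R^2+2t^pw^p$. By (3) and $\|\zeta^k\|\le\|y^{k+1}-x^k\|/\tau$, the numbers $K_k$ therefore have a common bound $K>0$.

If $r_k\le c/(2K)$, the second term on the right of (14) is at least $c/2$. Otherwise the first is at least $c^2/(8K^2t^p)$. So $w^k$ falls by a fixed positive amount at every step $k\ge p$, which contradicts $w^k>0$. □

### 4.3. Runs with finitely many iterates

The two remaining outcomes are excluded by a standing assumption in [4, Theorem 2] and handled in [4, Lemmas 2 and 4]. The estimates above cover them as well.

**Proposition 1.** *If Algorithm 1 stops at iteration $k$, or if the $k$th inner iteration is infinite, then $f^k\le\bar f+\varepsilon$.*

**Proof:** Otherwise (10) holds for $x^1,\dots,x^k$ with suitable $z$ and $\gamma$, and Lemma 3 applies. Stopping is excluded by (13), so the inner iteration is infinite.

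All halvings in it precede the first visit to another branch, and $t\ge\tau$. So the middle branch is visited finitely often. The same holds for the right branch, by (12) and Lemma 2(c). Eventually, then, all trials satisfy SS(1) and violate SS(2), the values $u$ and $T$ are constant, and $t\to u$. From $t<T-t_\varepsilon$ we get $u<T$. Thus $u$ was last set in the middle branch, and the trial at $u$ violates SS(1).

Write $d(t)$ for the step of the trial at $t$. Monotonicity of $\partial m^k$ gives

$$\big(d(u)/u-d(t)/t\big)^T\big(d(t)-d(u)\big)\ge0,$$

whence $\|d(t)-d(u)\|\le|t/u-1|\,\|d(u)\|\to0$. By continuity of $f$ and $m^k$, SS(1) passes to the limit and holds at $u$, a contradiction. □
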